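# Nearly Optimal Use of Function and Gradient Evaluations in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many exact function values a randomized algorithm needs to minimize, to accuracy $\epsilon$, a convex function with values in $[0,1]$ on a convex body in $R^n$. For large $n$ and $\epsilon$ below an inverse power of $\log n$, the answer is $n\min\{n,\epsilon^{-2}\}\log(1/\epsilon)$ for every body, up to powers of $\log n$. At moderate accuracy this is nearly linear in $n$, and on the cube it is about the number of gradients that a first-order method needs. For Lipschitz convex functions on $\ell_p$ balls, with fixed $p\ge2$ and $n^{-1/2}\le\epsilon\le c/\sqrt{\log n}$, we also determine up to logarithms the least total cost when a gradient costs as much as $w$ values. For $2<p<\infty$, mixing the two kinds of evaluation can be cheaper by a power of $n$ than using either alone. Only evaluations are counted.

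**Key Words.** Convex optimization, derivative-free methods, evaluation complexity, log-concave measures.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in K, \tag{1}$$

where $K\subset R^n$ is a known convex body and $f$ is convex. A *function evaluation* returns $f(x)$ exactly. A *gradient evaluation* returns $f(x)$ and a subgradient. A randomized algorithm *solves* (1) on a class of functions with budget $(F,G)$ if, for every $f$ in the class, it makes at most $F$ function evaluations and $G$ gradient evaluations and, with probability at least $2/3$, returns $\hat x\in K$ with $f(\hat x)\le\inf_Kf+\epsilon$. Computation between evaluations is unrestricted.

Potra and Shi (Ref. 1) designed a line search for problems in which gradients cost much more than function values. In their experiments, spending more function values reduced the number of gradients. This raises the question of the best possible rate of exchange. Finite differences replace one gradient by $n+1$ values. Can an algorithm do substantially better, and does it ever pay to use both kinds of evaluation?

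We study two classical classes (Ref. 2).

- $\mathcal F(K)$ consists of the convex functions $f:K\to[0,1]$, evaluated at interior points of $K$.
- $\mathcal L_p$ consists of the convex functions on $R^n$ that are 1-Lipschitz for the $\ell_p$ norm. They may be evaluated anywhere and are minimized over the unit ball $B_p$.

The first-order theory is well understood (Refs. 2–3). On $\mathcal F(K)$, $O(n\log(1/\epsilon))$ gradients suffice, and this many are needed on the cube. On $\mathcal L_p$ with fixed $2\le p<\infty$, $O(\epsilon^{-p})$ gradients suffice.

With function values alone, the best bounds known to us for general $K$ are those of Protasov (Ref. 4) and Lee, Sidford, and Vempala (Ref. 5). They are of order $n^2$ times logarithms, even for constant $\epsilon$. On $\mathcal L_2$, two-point methods use $O(n/\epsilon^2)$ values (Refs. 6–7), but applied to the cube this bound becomes $O(n^2/\epsilon^2)$. A nearly linear bound is known for the special problem of submodular minimization (Ref. 8).

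For Euclidean problems, Kerger (Ref. 9) proved a nearly quadratic deterministic lower bound. Zhang *et al.* (Ref. 10) proved a randomized lower bound of order $n\min\{n,\epsilon^{-2}\}$ up to logarithms, and Dorn *et al.* (Ref. 11) proved related bounds, including bounds for smooth functions. We know of no earlier lower bound that multiplies a nearly quadratic term by $\log(1/\epsilon)$; see the discussion of high accuracy in Ref. 12. Trade-offs between gradients and Hessians are studied in Ref. 13.

Throughout, $C$ and $c$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log n$ only. For $\mathcal L_p$, these may depend on $p$.

**Theorem 1.1.** Let $n\ge C$ and $0<\epsilon\le(\log n)^{-C}$. For every convex body $K\subset R^n$, the least $F$ such that (1) can be solved on $\mathcal F(K)$ with budget $(F,0)$ is

$$\tilde\Theta\big(n\min\{n,\epsilon^{-2}\}\log(1/\epsilon)\big).$$

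The upper bound holds for all $n\ge2$ and $\epsilon\le1/2$.

**Theorem 1.2.** Fix $p\in[2,\infty]$. Let $n\ge C$, $n^{-1/2}\le\epsilon\le c/\sqrt{\log n}$, and $1\le w\le n$. Among the budgets with which (1) can be solved on $\mathcal L_p$, the least value of $F+wG$ is

$$\tilde\Theta\big(w\min\{n,\ \epsilon^{-p},\ (n/w)^{1-2/p}\epsilon^{-2}\}\big).$$

Both lower bounds remain true for infinitely differentiable functions, with no prescribed bounds on higher derivatives (Appendix B).

Thus the number of gradients needed depends strongly on the shape of $K$, while the number of function values essentially does not. In the range of Theorem 1.2, and up to logarithms, a gradient is worth $n$ values on the Euclidean ball but only $\epsilon^{-2}$ values on the cube.

Between these cases, the two kinds of evaluation complement each other. Take $p=4$, $\epsilon=n^{-1/4}$, and $w=n^{1/2}$, and ignore logarithms. Either kind alone costs $n^{3/2}$. Together, $n^{3/4}$ gradients and $n^{5/4}$ values suffice, at total cost $n^{5/4}$.

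The idea behind the upper bounds is as follows. Convexity confines the gradient to a known set of small Gaussian width, so a few directional derivatives determine it approximately. We form approximations from $2,4,8,\ldots$ directional derivatives and sample one difference of consecutive approximations. The result is a nearly unbiased gradient estimate. On $\mathcal F(K)$, it costs at most three values on average and has polylogarithmic variance in suitable coordinates. The estimate is occasionally very long, and the main difficulty for general $K$ is to show that the resulting steps are harmless. Proposition 2.1 does this through an exponential moment inequality for log-concave measures.

Several ingredients are borrowed. Sparse recovery of gradients appears in Refs. 14–15, and our correction step resembles the Dantzig selector (Ref. 16). Sampling one term of a telescoping sum is randomized multilevel Monte Carlo (Refs. 17–18). The outer iteration is continuous exponential weighting, whose geometry is that of the entropic barrier (Ref. 19). The nesting of hard problems at successive scales goes back to Ref. 2.

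## 2. Gradient Estimation Algorithm and Basic Properties

We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. The support function of $T$ is $h_T(x)=\max_{u\in T}\langle u,x\rangle$, and $\|\cdot\|_K$ is the gauge of $K$. A distribution is *isotropic* if it has mean zero and identity covariance.

We first show that directional derivatives at a random point can be computed as accurately as desired.

**Lemma 2.1.** Let $f$ be convex, with oscillation at most 2, on an open convex set $U$. Let $y$ have a smooth density with compact support in $U$. For every $z$,

$$E\left|\frac{f(y+tz)-f(y)}t-\langle\nabla f(y),z\rangle\right|\to0\qquad\text{as }t\downarrow0,$$

uniformly in $f$.

**Proof.** The gradient exists almost surely. By convexity, the error lies between 0 and $[f(y+tz)+f(y-tz)-2f(y)]/t$. In the expectation of this expression, move the second difference onto the density. The result is $O(t|z|^2)$, with a constant depending only on the density. □

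**Lemma 2.2.** Let $\|\cdot\|$ be a norm with $E\|Z\|\le M$. Then $\|x\|\le2M|x|$ for all $x$. If $z_1,\ldots,z_m$ are independent standard Gaussian vectors, $e\in R^n$, and $\ell\ge1$, then with probability at least $1-\exp(-\ell)$,

$$\Big\|\frac1m\sum_{k=1}^m\langle e,z_k\rangle z_k-e\Big\|\le\frac{CM\ell}{\sqrt m}\,|e|.$$

**Proof.** Assume $|e|=1$. Jensen's inequality gives $M\ge E|\langle Z,e\rangle|\,\|e\|$, which proves the first claim.

Let $P$ be the orthogonal projection onto $e^\perp$. The vector in the second claim has the law of

$$(\chi^2/m-1)e+(\chi/m)PZ,$$

where $\chi^2$ is a chi-square variable with $m$ degrees of freedom, independent of $Z$. We have $E\|PZ\|\le M$. By chi-square tail bounds and Gaussian concentration, the inequalities

$$|\chi^2/m-1|\le C\ell/\sqrt m,\qquad\chi\le C\sqrt{m\ell},\qquad\|PZ\|\le CM\sqrt\ell$$

hold together with the required probability. □

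The estimator takes a random point $y$ as in Lemma 2.1; put $g=\nabla f(y)$. It also takes a convex body $T\ni0$, a norm, and numbers $M\ge1$, $q\in[1,2]$ such that

$$g\in T\ \text{a.s.},\qquad E\|Z\|\le M,\qquad|e|^2\le4\|e\|^{2-q}\quad\forall e\in T-T. \tag{2}$$

Given an integer $J\ge1$ and $\delta\in(0,1/2)$, set

$$\gamma=2/q-1,\qquad a=C_0M^2\log^2(2J/\delta),\qquad r_i=(a2^{-i})^{1/q},\qquad\pi_i=2^{-\gamma i}/J,$$

where $C_0$ is a sufficiently large absolute constant. Choose $\tau>0$ so small that $4\tau\le r_J$ and $\{e:\|e\|\le2\tau\}\subset\delta(T-T)$.

**Algorithm A1.**

Step 1. Draw $y$. Independently, draw $j\in\{1,\ldots,J\}$ with probability $\pi_j$. With the remaining probability, return $\hat g=0$.

Step 2. Set $u_0=0$. For $i=1,\ldots,j$, perform Steps 2a–2c.

Step 2a. If $i<J$, draw $2^i$ new standard Gaussian vectors $z_k$ and approximate by forward differences the vector

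$$v_i=u_{i-1}+2^{-i}\sum_k\langle g-u_{i-1},z_k\rangle z_k.$$

Step 2b. If $i=J$, obtain $v_J=g$ by a gradient evaluation, or approximate it by $n$ forward differences.

Step 2c. Let $u_i$ be a point of $T$ nearest in $\|\cdot\|$ to the computed vector $\tilde v_i$.

Step 3. If $\|u_j-u_{j-1}\|\le3r_j$, return $\hat g=(u_j-u_{j-1})/\pi_j$. Otherwise, return $\hat g=0$.

The difference steps are chosen after the directions, so that $\|\tilde v_i-v_i\|\le\tau$ fails with probability at most $\delta/(2J)$. This is possible by Lemma 2.1 and Markov's inequality.

**Lemma 2.3.** Under (2), Algorithm A1 has the following properties.

(i) $E|\hat g|^2\le12aJ^2$. If $q=1$, then always $\|\hat g\|\le3aJ$.

(ii) $|E\langle\hat g-g,x\rangle|\le(J+2)\delta\,h_{T-T}(x)$ for every fixed $x$.

(iii) Step 2b is reached with probability at most $2^{-\gamma J}$. Apart from that step, the expected number of function evaluations is at most $2\cdot2^{(1-\gamma)J}$.

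**Proof.** For the analysis, generate all of $u_1,\ldots,u_J$ independently of $j$, and put $d_i=u_i-u_{i-1}$.

(i) If $d_i$ passes the test in Step 3, then (2) gives $|d_i|^2\le12(a2^{-i})^\gamma$. Divide by $\pi_i$ and sum over $i$. For $q=1$, we have $3r_j/\pi_j=3aJ$.

(ii) We claim that, with probability at least $1-\delta$, all tolerances are met and $\|g-u_i\|\le r_i$ for every $i$.

For $i=0$, Lemma 2.2 and (2) give $\|g\|\le4M\|g\|^{1-q/2}$. Hence $\|g\|\le(16M^2)^{1/q}\le r_0$.

Since $g\in T$, we have $\|g-u_i\|\le2\|g-\tilde v_i\|$ for $i\ge1$. For $i<J$, apply Lemma 2.2 with $\ell=\log(2J/\delta)$. By (2) and induction,

$$\|g-u_i\|\le4CM\ell\,2^{-i/2}r_{i-1}^{1-q/2}+2\tau\le6CM\ell\,a^{-1/2}r_i+r_i/2\le r_i.$$

Finally, $\|g-u_J\|\le2\tau\le r_J$. A union bound proves the claim.

On this event, $\|d_i\|\le r_i+r_{i-1}\le3r_i$ for every $i$. Thus the average of $\hat g$ over $j$ equals $u_J$, and $u_J-g\in\delta(T-T)$. Off this event, the average differs from $g$ by a sum of at most $J+1$ elements of $T-T$. This proves (ii).

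(iii) Apart from Step 2b, level $j$ uses fewer than $2^{j+1}$ values, including $f(y)$. Multiply by $\pi_j$ and sum. □

We use three results from convex geometry. There is a number $1\le\Lambda\le C(\log n)^C$ for which the following statements hold.

**(G1)** If $X$ is isotropic and log-concave in $R^k$, $k\le n$, and $T\ni0$ is compact and convex, then

$$\Lambda^{-1}Eh_T(Z)\le Eh_T(X)\le\Lambda Eh_T(Z).$$

The right inequality is due to Eldan and Lehec (Ref. 20), combined with Klartag's bound (Ref. 21). The left inequality is due to Bizeul and Klartag (Ref. 22).

**(G2)** An isotropic log-concave density on $R^k$ is bounded by $C^k$. This is the slicing theorem of Klartag and Lehec (Ref. 23).

**(G3)** If the uniform distribution on $K\subset R^n$ is isotropic, then $Eh_K(Z)\le\Lambda n$. This is E. Milman's mean-width bound (Ref. 24; see also Ref. 22).

The next proposition is proved in Appendix A.

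**Proposition 2.1.** There is a number $1\le A\le C(\log n)^C$ with the following property. For every compactly supported isotropic log-concave measure $\mu$ on $R^n$, there is a norm $\|\cdot\|_\mu$ such that $E\|Z\|_\mu\le A$ and

$$\log\int e^{\langle\theta,x\rangle}d\mu(x)\le A|\theta|^2\qquad\text{whenever }\|\theta\|_\mu\le1. \tag{3}$$

The usual exponential tail bound gives a quadratic estimate only for $|\theta|\le c$. Inequality (3) gives it on a convex set that contains most vectors of length $c\sqrt n/A$.

## 3. Convergence Theorems

Let $f\in\mathcal F(K)$ and $\epsilon\le1/2$. Place the centroid of $K$ at the origin, so that $-K\subset nK$. For $x\in\operatorname{int}K$, define

$$T_x=\{u:\langle u,x'-x\rangle\le2\ \ \forall x'\in K\}.$$

Suppose that $f$ is differentiable at $y\in x+\epsilon(K-x)$. For each $x'\in K$, the point $y+(1-\epsilon)(x'-x)$ belongs to $K$. Since $0\le f\le1$, convexity yields

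$$\nabla f(y)\in T_x,\qquad\langle\nabla f(y),y-x\rangle\le2\epsilon. \tag{4}$$

We use Algorithm A1 with

$$q=1,\qquad M=4\Lambda+A,\qquad J=\lceil\log_2n\rceil,\qquad\delta=\frac{\epsilon^2}{8n(J+2)},$$

and with differences in Step 2b. Set

$$\eta=\frac\epsilon{12AaJ^2},\qquad N=\Big\lceil\frac{n\log(1/\epsilon)}{\eta\epsilon}\Big\rceil.$$

**Algorithm A2.**

Step 1. For $t=1,\ldots,N$, perform Steps 1a–1c.

Step 1a. Let $\mu_t$ be the probability measure on $K'=(1-\epsilon)K$ with density proportional to $\exp(-\eta\sum_{s<t}\langle\hat g_s,x\rangle)$. Let $x_t$ be its mean.

Step 1b. Pass to affine coordinates in which $\mu_t$ is isotropic. In these coordinates, put $T=T_{x_t}$ and $\|\cdot\|=h_{T-T}+\|\cdot\|_{\mu_t}$.

Step 1c. Run Algorithm A1 with a point $y_t$ having a smooth density supported in $x_t+\epsilon(K-x_t)$. Let $\hat g_t$ be its output, expressed as a linear functional in the original coordinates.

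Step 2. Return $\hat x=N^{-1}\sum_ty_t$.

**Theorem 3.1.** For $n\ge2$ and $f\in\mathcal F(K)$, Algorithm A2 satisfies $Ef(\hat x)\le\inf_Kf+7\epsilon$. It uses no gradient evaluations, and its expected number of function evaluations is at most

$$3N\le Cn\epsilon^{-2}\log^C(n/\epsilon).$$

**Proof.** We first verify (2) in the coordinates of Step 1b, where $x_t=0$. The gradient belongs to $T$ by (4). Since $h_T\le2$ on the support of $\mu_t$, (G1) gives

$$Eh_{T-T}(Z)=2Eh_T(Z)\le4\Lambda.$$

Hence $E\|Z\|\le M$. For $e\in T-T$, we have $|e|^2\le h_{T-T}(e)\le\|e\|$. Thus Lemma 2.3 applies, and part (iii) gives the evaluation count.

By part (i), $\|\eta\hat g_t\|_{\mu_t}\le3aJ\eta\le1$. Proposition 2.1 therefore gives

$$E\log\int e^{-\eta\langle\hat g_t,x-x_t\rangle}d\mu_t(x)\le12AaJ^2\eta^2=\eta\epsilon. \tag{5}$$

This inequality does not depend on the coordinates.

Fix $x_*\in K$ and put $\bar x=(1-\epsilon)^2x_*$. Then $f(\bar x)\le f(x_*)+2\epsilon$. The body $\bar x+\epsilon K'$ lies in $K'$ and has centroid $\bar x$. Telescoping and applying Jensen's inequality on this body, we obtain

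$$\begin{aligned}\sum_t\log\int e^{-\eta\langle\hat g_t,x\rangle}d\mu_t(x)&=\log\frac1{\operatorname{vol}K'}\int_{K'}e^{-\eta\sum_t\langle\hat g_t,x\rangle}dx\\&\ge n\log\epsilon-\eta\sum_t\langle\hat g_t,\bar x\rangle.\end{aligned}$$

Together with (5), this gives

$$\frac1N\sum_tE\langle\hat g_t,x_t-\bar x\rangle\le\frac{n\log(1/\epsilon)}{\eta N}+\epsilon\le2\epsilon. \tag{6}$$

Since $x_t+\epsilon K\subset K$ and $-K\subset nK$, every $u\in T_{x_t}$ satisfies $|\langle u,x\rangle|\le2n/\epsilon$ on $K$. Hence $h_{T-T}(x_t-\bar x)\le8n/\epsilon$. By Lemma 2.3(ii), applied conditionally on the past, replacing $\hat g_t$ by $\nabla f(y_t)$ changes the left side of (6) by at most $\epsilon$.

Finally, convexity and (4) give

$$f(y_t)-f(\bar x)\le\langle\nabla f(y_t),x_t-\bar x\rangle+2\epsilon.$$

Averaging yields $Ef(\hat x)\le f(\bar x)+5\epsilon\le f(x_*)+7\epsilon$. □

At high accuracy we use the center-of-gravity method with randomized differences, as in Ref. 5. We include the argument to fix the dependence on $\epsilon$.

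**Theorem 3.2.** For $\epsilon\le1/2$, problem (1) can be solved on $\mathcal F(K)$ with $O(n^2\log(1/\epsilon))$ function evaluations.

**Proof.** Start from $K$. At the centroid $x_t$ of the current body, draw $y_t$ as in Step 1c. By Lemma 2.1, $n+1$ values give a vector $\tilde g_t$ such that

$$|\langle\tilde g_t-\nabla f(y_t),x-x_t\rangle|\le\epsilon\qquad\forall x\in K,$$

with failure probability as small as we wish. Discard the points with $\langle\tilde g_t,x-x_t\rangle\ge0$. By (4), they satisfy $f(x)\ge f(y_t)-3\epsilon$.

By Grünbaum's inequality, each cut removes at least a fraction $1/e$ of the volume. Within $O(n\log(1/\epsilon))$ cuts, some point of $(1-\epsilon)x_*+\epsilon K$ has been discarded for every $x_*\in K$. The best $y_t$ then has error at most $4\epsilon$. Replace $\epsilon$ by $\epsilon/4$. □

**Theorem 3.3.** Let $n\ge2$, $p\in[2,\infty]$, $\gamma=1-2/p$, $1\le w\le n$, and $\epsilon\le1/2$. On $\mathcal L_p$, expected error $3\epsilon$ can be attained with

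$$EG\le C(n/w)^\gamma\epsilon^{-2}\log^C(n/\epsilon),\qquad EF\le Cw(n/w)^\gamma\epsilon^{-2}\log^C(n/\epsilon).$$

**Proof.** Let $1/p+1/q=1$, so that $\gamma=2/q-1$. In Algorithm A1, take

$$T=B_q,\quad\|\cdot\|=\|\cdot\|_\infty,\quad M=C\sqrt{\log n},\quad J=\max\{1,\lceil\log_2w\rceil\},\quad\delta=\frac\epsilon{4(J+2)},$$

and use a gradient evaluation in Step 2b. Condition (2) holds because $|e|^2\le\|e\|_q^q\|e\|_\infty^{2-q}$.

Start at $x_1=0$. Draw $y_t$ within $\ell_p$ distance $\epsilon$ of $x_t$, and let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\hat g_t$ onto $B_p$. Take

$$\eta=\epsilon/(12aJ^2),\qquad N=\lceil n^\gamma/(\eta\epsilon)\rceil.$$

Every $x_*\in B_p$ has $|x_*|^2\le n^\gamma$. Expanding $|x_{t+1}-x_*|^2$ and summing gives

$$\frac1N\sum_tE\langle\hat g_t,x_t-x_*\rangle\le\frac{n^\gamma}{2\eta N}+6\eta aJ^2\le\epsilon.$$

Since $h_{T-T}(x_t-x_*)\le4$, the bias contributes at most $\epsilon$. Replacing $x_t$ by $y_t$ contributes at most another $\epsilon$. Thus the average of the $y_t$ has expected error at most $3\epsilon$.

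By Lemma 2.3(iii), an iteration uses on average at most $w^{-\gamma}$ gradients and $4w^{1-\gamma}$ values. □

Theorems 3.1 and 3.3 give fixed budgets of the same order. Run the algorithm with $\epsilon/70$, and stop it before either count exceeds ten times its expectation bound. By Markov's inequality, the total failure probability is at most $3/10$.

## 4. Lower Bounds

In this section, $n$ is sufficiently large. Choose $b$ disjoint blocks of $k$ coordinates, where $k\ge C\log n$. On each block, draw $j\le k/4$ independent standard Gaussian vectors. Call the resulting $m=bj$ vectors $a_1,\ldots,a_m\in R^n$, and put

$$S=\sum_ia_i,\qquad\phi(x)=\max_i\{\langle a_i,x\rangle+\psi_i(x)\}.$$

The $\psi_i$ are known smooth functions. They are zero except in Appendix B. A gradient evaluation returns the gradient of the first maximizing term.

For $b=1$ and $G=0$, the next lemma recovers the Euclidean lower bound of Ref. 10, which also rests on estimating posterior means of random linear pieces. We need the extension to blocks and gradient evaluations.

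**Lemma 4.1.** Suppose that an algorithm makes at most $F$ function and $G$ gradient evaluations of $\phi$, at arbitrary points, and returns $x$ with $|x|\le1$. Then

$$E\langle S,x\rangle^2\le j+6(F\log n+kG).$$

**Proof.** Fix the algorithm's random choices. Reveal the first maximizing index with every answer, and call the resulting record $\mathcal T$.

Conditionally on $\mathcal T$, the $a_i$ are independent. Indeed, an answer imposes linear equations on the maximizing vector and a separate linear inequality on each other vector, and this preserves a product law. Each conditional law is a standard Gaussian on an affine subspace, restricted to a convex set. By the Brascamp–Lieb inequality, its covariance is at most the identity on its block. Thus

$$\operatorname{Var}(\langle S,x\rangle\mid\mathcal T)\le j.$$

Put $\bar a_i=E(a_i\mid\mathcal T)$. For $i\ne l$, conditional independence gives $E\langle\bar a_i,\bar a_l\rangle=E\langle a_i,a_l\rangle=0$. Consequently,

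$$E\langle S,x\rangle^2\le j+\sum_iE|\bar a_i|^2. \tag{7}$$

Stack the $a_i$ into a standard Gaussian vector $\mathbf a\in R^{mk}$, and put $u(\mathcal T)=E(\mathbf a\mid\mathcal T)/2$. Extend $u$ measurably to all records.

Fix a string of $F+G$ indices, and answer the successive evaluations as if these were the maximizing indices. This run makes at most $d=F+kG$ adaptive linear measurements of $\mathbf a$. Let $P$ project onto the span of their directions. Given the record of this run, $(I-P)\mathbf a$ is standard Gaussian on the orthogonal complement. Hence the conditional expectation of $\exp(\langle u,\mathbf a\rangle-|u|^2)$ is

$$\exp\big(\langle u,P\mathbf a\rangle+|(I-P)u|^2/2-|u|^2\big)\le\exp(|P\mathbf a|^2/4).$$

Orthogonalizing the directions successively shows that $|P\mathbf a|^2$ is dominated by a chi-square variable with $d$ degrees of freedom. The right side therefore has mean at most $2^{d/2}$.

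The true run agrees with the run for one of the $m^{F+G}$ strings. For the true run, it follows that

$$E\exp(\langle u,\mathbf a\rangle-|u|^2)\le m^{F+G}2^{d/2}.$$

Jensen's inequality gives $\sum_iE|\bar a_i|^2\le4(F+G)\log m+2d$. Substitute this in (7), and use $m\le n$ and $k\ge\log n$. □

**Lemma 4.2.** There are unit vectors $c_1,\ldots,c_b$, each uniformly distributed on the sphere of its block, such that with probability at least $0.99$,

$$|a_i|\le2\sqrt k,\qquad\langle a_i,c_\beta\rangle\le-\tfrac14\sqrt{k/j} \tag{8}$$

for every block $\beta$ and every $a_i$ in that block.

**Proof.** The $j\times k$ Gaussian matrix $Q$ of a block has all its singular values in $[\sqrt k/4,2\sqrt k]$, except with probability $2e^{-k/32}$. Normalize the minimum-norm solution of $Qx=(-1,\ldots,-1)$. Its length before normalization is at most $4\sqrt{j/k}$, and its direction is uniform by rotation invariance. □

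**Theorem 4.1.** Let $\epsilon\le(\log n)^{-C}$. For every convex body $K$, a budget that solves (1) on $\mathcal F(K)$ satisfies

$$F+nG=\tilde\Omega(n\min\{n,\epsilon^{-2}\}).$$

**Proof.** Make $K$ isotropic and put $D=K-K$. Take $b=1$ and $k=n$.

By (G1), $E\|c_1\|_K\le2\Lambda/\sqrt n$. Thus $Rc_1\in K$ with probability at least $0.99$, where $R=\sqrt n/(200\Lambda)$. By (G3), Lemma 2.2, and Gaussian concentration,

$$\max_ih_D(a_i)\le B:=C\Lambda n\sqrt{\log n}$$

with probability at least $0.99$. Assume these two events and (8), and define

$$W(x)=B\min_{|y|\le R}\|x-y\|_D,\qquad f=\frac12+\frac{\phi+W}{5B}.$$

On $K$, we have $|\phi|\le B$ and $0\le W\le B$. Hence $f\in\mathcal F(K)$. Since $W$ is known, an evaluation of $f$ can be simulated by one of $\phi$.

Put $\Delta=R\sqrt{n/j}/4$. Then $(\phi+W)(Rc_1)\le-\Delta$. We can ensure $\epsilon\le\Delta/(10B)$ by taking

$$j=\Big\lfloor\min\Big\{\frac n4,\frac c{\Lambda^4\epsilon^2\log n}\Big\}\Big\rfloor\ge1.$$

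Let $y$ attain the minimum in $W(\hat x)$. If $\hat x$ has error at most $\epsilon$, then

$$\phi(y)\le\phi(\hat x)+W(\hat x)\le-\Delta/2,$$

and so $\langle S,y/R\rangle\le-\sqrt{nj}/8$. This occurs with probability greater than $1/2$. Lemma 4.1 gives $F\log n+nG\ge cnj$. □

**Theorem 4.2.** Let $\epsilon\le n^{-2}$. For every convex body $K$, a budget that solves (1) on $\mathcal F(K)$ satisfies

$$F\log n+nG\ge c\,n^2\,\frac{\log(1/\epsilon)}{\log n}.$$

**Proof.** Take $b=1$, $k=n$, and $j=\lfloor n/4\rfloor$. For $s=0,\ldots,L-1$, let $(\phi_s,c_s,S_s)$ be independent copies of the construction, conditioned on (8). Put

$$H_s(z)=\max\{\phi_s(z)/(2\sqrt n),\ \sqrt{1+|z|^2}-3\},\qquad\sigma=1/(8\sqrt j).$$

Then $H_s$ is 1-Lipschitz, and

$$H_s(0)=0,\qquad H_s(c_s)\le-\sigma,\qquad|z|\le H_s(z)+3.$$

Set $r=\sigma/8$, $\kappa=\sigma/32$, and $\lambda=\kappa r$. Starting from $z_0=x$ and $o_0=0$, define

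$$z_{s+1}=(z_s-c_s)/r,\qquad o_{s+1}=o_s-\sigma\lambda^s/2,\qquad f_s(x)=o_s+\lambda^sH_s(z_s).$$

Let $\bar f=\max_sf_s$. We say that $x$ *passes level* $s$ if $H_s(z_s)\le-\sigma/4$, and that it *fails* otherwise.

(i) *Failing a level hides all later levels.* We claim that, for $t>s$,

$$f_s-f_t\ge\lambda^s\big[(1-\kappa)H_s(z_s)+3\sigma/8\big]. \tag{9}$$

Use downward induction on $s$. At the point where $z_s=c_s$, we have $z_{s+1}=0$. The induction hypothesis gives $f_t\le o_{s+1}$ there for all $t>s$. As a function of $z_s$, each such $f_t$ is $\kappa\lambda^s$-Lipschitz. Therefore, at every point,

$$f_t\le o_{s+1}+\kappa\lambda^s(H_s(z_s)+4),$$

which is (9). At a point failing level $s$, the right side of (9) is at least $\sigma\lambda^s/8$.

(ii) *An accurate point passes every level.* Define $x_*$ by $z_{L-1}=c_{L-1}$. At this point, $|z_s|\le2$ and $H_s(z_s)\le-\sigma+2r=-3\sigma/4$ for all $s$.

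The numbers $o_s-3\sigma\lambda^s/4$ increase with $s$, so $\bar f(x_*)\le o_{L-1}-3\sigma\lambda^{L-1}/4$. The passing thresholds $o_s-\sigma\lambda^s/4$ decrease with $s$. Hence every $x$ with $\bar f(x)\le\bar f(x_*)+\sigma\lambda^{L-1}/4$ passes all levels.

By John's theorem, we may assume $2B_2\subset K\subset2nB_2$. The function $\bar f$ is 1-Lipschitz and vanishes at 0. Thus $f=1/2+\bar f/(5n)$ belongs to $\mathcal F(K)$. Choose the largest $L$ with $\epsilon\le\sigma\lambda^{L-1}/(20n)$. Then $L\ge c\log(1/\epsilon)/\log n$, and a successful output passes every level.

(iii) *Most levels are expensive.* Charge each evaluation to the first level that its point fails, at $\log n$ for a value and $n$ for a gradient. Treat the output as one further evaluation, without charge. Call level $s$ *cheap* if some evaluated point passes levels $0,\ldots,s$ while the charge to level $s$ is still at most $c'n^2$.

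Condition on the levels before $s$. By (i), until such a point appears, the run can be simulated from evaluations of $\phi_s$. These are needed only at points passing all earlier levels. If level $s$ is cheap, the simulation finds, at charge at most $c'n^2+n$, a vector $z_s$ with

$$|z_s|\le3,\qquad\langle S_s,z_s\rangle\le-\sqrt{nj}/16.$$

Conditioning on (8) increases probabilities by a factor of at most $1/0.99$. For small $c'$, Lemma 4.1 and Markov's inequality show that level $s$ is cheap with probability at most $1/10$.

If $F\log n+nG\le c'n^2L/2$, a successful run has at least $L/2$ cheap levels. This has probability at most $1/5$, a contradiction. □

**Theorem 4.3.** Let $p\in[2,\infty]$, and let $b,j$ be positive integers with

$$b\le\frac n{C\log n},\qquad bj\le\frac n8,\qquad b^{2/p}j\le\frac c{\epsilon^2\log n}.$$

A budget that solves (1) on $\mathcal L_p$ satisfies

$$F\log n+(n/b)G\ge c\,nj/\log n. \tag{10}$$

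**Proof.** Take $k=\lfloor n/b\rfloor$ and $1/p+1/q=1$. Under (8), $\|a_i\|_q\le2k^{1/q}$, so $f=\phi/(3k^{1/q})$ belongs to $\mathcal L_p$.

Let $v=\sum_\beta c_\beta$. With probability at least $0.99$, its coordinates are at most $C\sqrt{(\log n)/k}$ in absolute value. Then

$$\|v\|_p\le\rho:=C(bk)^{1/p}\sqrt{(\log n)/k},\qquad\phi(v/\rho)\le-\Delta,\qquad\Delta:=\frac{\sqrt{k/j}}{4\rho}.$$

The hypothesis ensures $\epsilon\le\Delta/(6k^{1/q})$. A successful output therefore satisfies $\langle S,\hat x\rangle\le-bj\Delta/2$.

The restriction of $\hat x$ to the blocks has Euclidean norm at most $(bk)^{1/2-1/p}$. Dividing by this number, we obtain $x$ with $|x|\le1$ and

$$\langle S,x\rangle^2\ge c\,bjk/\log n$$

with probability greater than $1/2$. Since $bk\ge n/2$, Lemma 4.1 gives (10). □

**Proof of Theorem 1.1.** For the upper bound, use Theorem 3.1 when $\epsilon\ge n^{-1/2}$ and Theorem 3.2 otherwise. For the lower bound, use Theorem 4.1 when $\epsilon>n^{-2}$, where $\log(1/\epsilon)\le2\log n$, and Theorem 4.2 otherwise. □

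**Proof of Theorem 1.2.** The three upper bounds come from the center-of-gravity method, mirror descent (Ref. 2), and Theorem 3.3.

For the lower bound, put $\bar\epsilon=C\epsilon\sqrt{\log n}\le1$ and take

$$b=\Big\lfloor\min\Big\{\frac nw,\frac n{C\log n},\bar\epsilon^{-p}\Big\}\Big\rfloor,\qquad j=\Big\lfloor\min\Big\{\bar\epsilon^{-2}b^{-2/p},\frac n{8b}\Big\}\Big\rfloor.$$

These integers satisfy the hypotheses of Theorem 4.3. Since $w\le n/b$, (10) gives $F+wG\ge c\,wbj/\log^2n$. Finally,

$$bj\ge c\min\{n,\bar\epsilon^{-2}b^{1-2/p}\}=\tilde\Omega\big(\min\{n,\epsilon^{-p},(n/w)^{1-2/p}\epsilon^{-2}\}\big).\qquad□$$

In the range of Theorem 1.2, taking $b=1$ and $G=0$ in (10) shows that values alone require $F=\tilde\Omega(n/\epsilon^2)$. Taking $w=1$ and $F=0$ shows that gradients alone require $G=\tilde\Omega(\min\{n,\epsilon^{-p}\})$. These bounds justify the comparison for $p=4$ in Section 1.

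## 5. Appendix A: Proof of the Exponential Moment Inequality

Let $\mu$ be as in Proposition 2.1, and define

$$\Phi(\theta)=\log\int e^{\langle\theta,x\rangle}d\mu(x),\qquad\Phi^*(v)=\sup_\theta\{\langle\theta,v\rangle-\Phi(\theta)\},\qquad\mathcal B_s=\{\Phi^*\le s\}.$$

We use three standard facts.

- Every $v\in\mathcal B_s$ is the mean of an exponential tilt $\nu$ of $\mu$. This tilt is log-concave and has relative entropy $D(\nu\|\mu)=\Phi^*(v)\le s$.
- Since $\Phi^*$ is convex and $\Phi^*(0)=0$, the sets $\mathcal B_s/s$ decrease as $s$ increases.
- Borell's exponential tail bound gives $\int e^{|x|/(C\sqrt n)}d\mu\le2$, and $\Phi(\theta)\le C|\theta|^2$ for $|\theta|\le c$.

The last estimate implies

$$|v|^2\le C\Phi^*(v),\qquad v\in\mathcal B_1. \tag{11}$$

The main step is a covering estimate. It is related to the Sudakov minoration problems studied in Refs. 25–26.

**Lemma 5.1.** For $1\le s\le2n$, the set $\mathcal B_s$ can be covered by $\exp(Cs\log n)$ Euclidean balls of radius $C\Lambda\sqrt{s\log n}$, with centers in $\mathcal B_s$.

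**Proof.** Fix $v\in\mathcal B_s$ and its tilt $\nu$.

(i) *The tilt has few directions of large variance.* Let $\mathcal E$ be the span of the eigenvectors of $\operatorname{Cov}\nu$ with eigenvalues above a large absolute constant $\lambda_0$. We claim that $k=\dim\mathcal E\le s$.

Assume $k\ge1$, and let $\varphi_\mu,\varphi_\nu$ be the marginal densities on $\mathcal E$. By (G2), $\varphi_\nu\le(C/\sqrt{\lambda_0})^k$. Log-concavity gives

$$\sqrt{\varphi_\mu(x)\varphi_\mu(x')}\le\varphi_\mu((x+x')/2).$$

Also, $\sup\varphi_\mu\ge(2\pi e)^{-k/2}$, because the Gaussian maximizes entropy for given covariance. Integrating in $x$, we obtain $\int\sqrt{\varphi_\mu}\le2^k(2\pi e)^{k/4}$.

Relative entropy decreases under projection. Hence Jensen's inequality gives

$$e^{-s/2}\le\int\sqrt{\varphi_\mu\varphi_\nu}\le(C\lambda_0^{-1/4})^k\le e^{-k/2},$$

provided that $\lambda_0$ is large. This proves the claim.

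(ii) *The measure $\mu$ has appreciable mass near $v$.* Put $m=C_1s\log n$, with $C_1$ large. Let $\|\cdot\|$ be any seminorm with $\|x\|\le|x|$, and put $\rho=1+20\Lambda\sqrt{\lambda_0}\,E\|Z\|$. We claim that

$$\mu\{x:\|x-v\|\le\rho\}\ge e^{-m}. \tag{12}$$

For $X$ with law $\nu$, write $X-v=U+V$, where $U\in\mathcal E$ and $V\perp\mathcal E$. The vector $V$ is centered and log-concave, with covariance at most $\lambda_0I$. By (G1),

$$E\|V\|\le\Lambda\sqrt{\lambda_0}\,E\|Z\|.$$

The variational inequality for relative entropy and Borell's bound give

$$E|U|\le2E|X|\le C\sqrt n(1+s)\le Cn^2.$$

Moreover, $E[\log(d\nu/d\mu)(X)]_+\le s+1\le2s$. By Markov's inequality, the event

$$\Omega=\{\|V\|\le\rho-1,\ \ |U|\le C'n^2,\ \ (d\nu/d\mu)(X)\le e^{40s}\}$$

has probability at least $0.85$.

Partition the ball of radius $C'n^2$ in $\mathcal E$ into $Q\le(C''n^2)^k$ cells of diameter at most 1. Call a cell *heavy* if the probability that $\Omega$ holds and $U$ lies in the cell is at least $0.1/Q$. Then $U$ lies in a heavy cell with probability at least $0.75$. Every point $u$ of a heavy cell satisfies

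$$\mu\{x:\|x-v-u\|\le\rho\}\ge0.1\,e^{-40s}/Q\ge e^{-m},$$

where we used $k\le s$.

By Prékopa's theorem, the left side is log-concave in $u$. The set of $u\in\mathcal E$ where it is at least $e^{-m}$ is therefore convex. This set contains $U$ with probability greater than $1-1/e$. Since $U$ is log-concave, Grünbaum's inequality and separation show that the set contains $EU=0$. This proves (12).

(iii) *Packing.* Suppose that $\mathcal B_s$ contains $\lfloor e^m\rfloor+1$ points $v_i$ at mutual distances greater than $C_2\Lambda\sqrt m$. Define

$$\|x\|=\max_{i\ne l}\frac{|\langle x,v_i-v_l\rangle|}{|v_i-v_l|}.$$

Then $E\|Z\|\le C\sqrt m$ and $\|v_i-v_l\|=|v_i-v_l|$. For large $C_2$, the sets $\{x:\|x-v_i\|\le\rho\}$ are disjoint. By (12), their total measure exceeds 1, which is impossible. A maximal separated set therefore gives the required cover. □

**Proof of Proposition 2.1.** Let $I=\lceil\log_2n\rceil$. By Lemma 5.1, there is $A_0\le C(\log n)^C$ such that, for $0\le i\le I$, the set $2^{-i}\mathcal B_{2^i}$ has a net $\mathcal N_i$ of radius $A_02^{-i/2}$ with at most $\exp(A_02^i)$ points. By (11), we may also assume $\mathcal B_1\subset A_0B_2$.

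Put $\mathcal N_{-1}=\{0\}$ and

$$\mathcal D_i=\{u-u':u\in\mathcal N_i,\ u'\in\mathcal N_{i-1},\ |u-u'|\le3A_02^{-i/2}\}.$$

Define

$$\|\theta\|_\mu=4\Big(\sum_{i=0}^I\max_{d\in\mathcal D_i}|\langle\theta,d\rangle|+A_02^{-I/2}|\theta|\Big).$$

For $\theta=Z$, each maximum has mean at most $CA_0^{3/2}$. Hence $E\|Z\|_\mu\le C(I+1)A_0^{3/2}$.

Let $\|\theta\|_\mu\le1$. Since $\Phi(\theta)=\sup_v\{\langle\theta,v\rangle-\Phi^*(v)\}$, it suffices to bound $\langle\theta,v\rangle-s$, where $s=\Phi^*(v)<\infty$. If $s\le1$, then (11) bounds this quantity by $C|\theta|^2$.

If $s>1$, let $l=\min\{I,\lfloor\log_2s\rfloor\}$. The point $v/s$ belongs to $2^{-i}\mathcal B_{2^i}$ for every $i\le l$. Telescoping its nearest points in the nets gives

$$\langle\theta,v/s\rangle\le\sum_{i=0}^l\max_{d\in\mathcal D_i}|\langle\theta,d\rangle|+A_02^{-l/2}|\theta|.$$

If $l=I$, the right side is at most $1/4$, and $\langle\theta,v\rangle-s\le0$. Otherwise $2^l>s/2$, and

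$$\langle\theta,v\rangle-s\le A_0\sqrt{2s}\,|\theta|-3s/4\le A_0^2|\theta|^2.$$

This proves (3) with $A\le C(\log n)^C$. □

## 6. Appendix B: Smooth Hard Functions

**Proposition 6.1.** Theorems 4.1–4.3 remain true, with possibly different constants, for algorithms required to succeed only on the infinitely differentiable members of the class.

**Proof.** Fix such an algorithm, and extend it arbitrarily, within its budget, to all sequences of answers. Up to normalization, each hard function has the form $W+\max_i\varphi_i$. Here the finitely many $\varphi_i$ are smooth and convex, and $W$ is known or zero. Replace $W$ by a uniformly close mollification. Add to each $\varphi_i$ the function

$$\psi_i(x)=\xi\sqrt{1+|x|^2}+e^{-|x|^2}P_i(x).$$

The $P_i$ are independent polynomials of degree $2(F+G)$ with Gaussian coefficients, conditioned to be very small compared with $\xi>0$. Then each $\psi_i$ is convex. Its Lipschitz constant and its values on $K$ can be made arbitrarily small.

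The perturbed functions remain in their classes, since all normalizations left room. The proofs also remain valid. We reveal the $\psi_i$ when applying Lemma 4.1, and the inequalities for $\langle S,x\rangle$ change arbitrarily little. In Theorem 4.2, we define passing by the perturbed $H_s$. The conclusions of parts (i) and (ii) persist on $K$, because they have margins $\sigma\lambda^s/8$ and $\sigma\lambda^{L-1}/4$.

Almost surely, no two perturbed terms are equal at an evaluated point. To see this, first leave the coefficients unconditioned, and reveal the values and gradients of all $P_i$ at the previous points $x_s$. The polynomial $\prod_s|x-x_s|^2$ vanishes with its gradient at these points, but not at a new point. Thus the values of the $P_i$ at a new point are conditionally independent nondegenerate Gaussians. Ties have probability zero, and conditioning the coefficients to be small preserves this.

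Finally, replace the maximum, as a function of the term values, by its convolution with an even mollifier of radius $\omega$. This function is smooth, convex, and nondecreasing, and its partial derivatives sum to one. It equals the maximum wherever the largest term exceeds the others by more than $2\omega$. The resulting objective is infinitely differentiable and, for small $\omega$, belongs to the class. As $\omega\to0$, it converges uniformly, and the probability that any answer changes tends to zero. The algorithm therefore succeeds on the perturbed hard functions with arbitrarily small losses in accuracy and probability, which the proofs allow. □
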